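# The Price of Inexact Value Bounds in Compositional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under stochastic dynamics, composing solved tasks gives a bound on the optimal value function of a new task but does not solve it. We determine how much work remains in entropy-regularized reinforcement learning (RL). Work is measured in simulator calls per decision, with no restriction on the number of states. Let $H$ be the effective horizon and $\Delta\le\ln H$ the error of the bound, in units of the temperature. Starting from a compositional lower bound, $H^{\Theta(\Delta+\log\log(1/\varepsilon))}$ calls are necessary and sufficient for regret $\varepsilon\ge1/H$, up to a fixed polynomial factor. Constant error therefore gives polynomial cost. An arbitrary estimate with the same constant error is worth much less: $H^{O(\log H)}$ calls suffice, but every algorithm needs $H^{\Omega(\log H/\log\log H)}$. In particular, the Sinclair–Jerrum theorem, which corrects rough value estimates at polynomial cost under deterministic dynamics, fails under stochastic dynamics. The upper bounds rest on a sharp, horizon-free regret bound for zero-shot policies.

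## 1 Introduction

The aim of compositional RL is to make new tasks cheap by reusing the solutions of old ones. Exact composition rules require special dynamics. For general dynamics, Adamczyk et al. (2023) showed that many composition functions, applied to the primitive value functions, bound the composite value function. They observed that these bounds speed up learning. They asked for provable benefits, and for the role of the discount factor and the temperature.

We study the underlying question: *given an inexact bound on the optimal value function, how much further work does near-optimal behavior require?* We give the agent a simulator and allow arbitrarily many states. Without a bound, the cost is then exponential in the horizon. With a bound and deterministic dynamics, the problem reduces to approximate counting, and the cost is polynomial. With stochastic dynamics, expectations and soft maxima alternate, and this reduction is unavailable.

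The answer depends on a feature of compositional bounds other than their accuracy: their Bellman residual has a fixed sign. We call such bounds *consistent*.

**Main contributions**

- A sharp regret bound for the zero-shot policy of a consistent bound. It is independent of the horizon and quadratic for small errors. It also gives a global convergence rate for soft policy iteration that depends only on the initial regret.
- Upper and lower bounds, matching up to constants in the exponent, on the cost of correcting a compositional bound. The lower bound holds for all algorithms, already for the OR of two tasks.
- A quasi-polynomial algorithm for correcting an arbitrary estimate, and a nearly matching lower bound. Polynomial cost is possible exactly when the error is $H^{-\Omega(1)}$.

## 2 Background

A task is a finite Markov decision process with states $\mathcal S$, actions $\mathcal A$, transition operator $P$, reward $r$, discount factor $\gamma$ and prior policy $\pi_0$. Put $H=1/(1-\gamma)$. We set the inverse temperature to $\beta=1$. For other temperatures, multiply all rewards, values, errors and regrets by $\beta$. The value of a policy is
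$$V^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)-\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\pi_0(\cdot|s_t)\big)\big],$$
and $Q^\pi=r+\gamma PV^\pi$. For $q:\mathcal S\times\mathcal A\to\mathbb R$, define
$$V_q(s)=\ln\mathbb E_{a\sim\pi_0}e^{q(s,a)},\qquad \pi_q(a|s)=\pi_0(a|s)e^{q(s,a)-V_q(s)}.$$
The optimal action-value function $\widetilde Q$ is the solution of $q=r+\gamma PV_q$. Its state values and policy are $\widetilde V$ and $\widetilde\pi$. The **regret** of $\pi$ is $\max_s(\widetilde V-V^\pi)(s)$.

**Definition 2.1.** An **estimate** $q$ has **error** $\|q-\widetilde Q\|_\infty$ and **zero-shot policy** $\pi_q$. It is **lower-consistent** if $q\le r+\gamma PV_q$, and **upper-consistent** if $q\ge r+\gamma PV_q$.

Iterating the Bellman operator gives $q\le\widetilde Q$ in the first case and $q\ge\widetilde Q$ in the second.

**Definition 2.2.** A **composite task** has reward $r=f(r^{(1)},\dots,r^{(M)})$, where the primitive rewards $r^{(k)}$ have known optimal values $Q^{(k)}$ under the same dynamics. Its **compositional estimate** is $q=f(Q^{(1)},\dots,Q^{(M)})$.

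Adamczyk et al. (2023) show that this estimate is lower-consistent under their convex conditions, which include OR ($f=\max$). It is upper-consistent under their concave conditions, which include AND ($f=\min$) and convex combinations. In their notation, $r_C\ge0$ and $\hat r_C\ge0$ respectively.

**Definition 2.3.** A **planner** is a randomized algorithm that receives a state and returns an action. It may call a simulator on any state it has seen and any action, obtaining a sampled successor. At each state it sees, it observes the state's name and the values of $r$, $\pi_0$ and $q$ there. For a composite task it also observes $r^{(k)}$ and $Q^{(k)}$. Its **cost** is one plus the expected number of calls, maximized over input states. Running it afresh at every step defines a policy, whose regret is the planner's regret.

Let $\mathcal M_H$ be the class of tasks with effective horizon $H$ in which $|\mathcal A|$, $|r|$ and $\ln(1/\pi_0)$ are at most $H$. Any other polynomial bound changes only the constants. The number of states is unrestricted. Planners know $H$ and the parameters $\Delta,\varepsilon$ below. The constants $c_1,c_2>0$ are absolute, and $H$ is assumed to exceed an absolute constant.

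## 3 Previous Work

Exact composition is known for linearly solvable problems (Todorov, 2009) and deterministic goal-reaching tasks (Nangue Tasse et al., 2020). Under stochastic dynamics, goal-reaching tasks can have exponentially many distinct optimal policies (Terrés-Caballero and van Hoof, 2026). Haarnoja et al. (2018) and Adamczyk et al. (2023) bound the composite value, and Hunt et al. (2019) learn the missing correction. The regret bounds of the first two papers sum the width of the value bound along a trajectory, which can cost a factor of $H$.

Planning at a cost independent of the number of states goes back to Kearns et al. (2002). For entropy-regularized tasks, Grill et al. (2019) use smoothness of the soft maximum to estimate values with $\widetilde O(\varepsilon^{-4})$ calls. Their bound hides a factor exponential in the horizon and makes no use of an estimate. We use the same second-order effect, but our concern is the dependence on the horizon.

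For deterministic, undiscounted, finite-horizon tasks, $e^{\widetilde V}$ is a partition function on a tree. The random walk of Sinclair and Jerrum (1989) then corrects an estimate of error $\Delta$ at a cost polynomial in the horizon and $e^\Delta$. Rohatgi et al. (2025) develop this idea for language models with imperfect verifiers.

Our algorithms are nested rollouts (Tesauro and Galperin, 1996; Yan et al., 2004). Goldberg and Chen (2018) analyze a related nesting for optimal stopping. Policy iteration is a Newton method (Puterman and Brumelle, 1979). For its soft version, Cen et al. (2022) prove global convergence at rate $\gamma$, and local quadratic convergence with horizon-dependent constants.

Three ingredients of our proofs have precedents. Shortening the horizon by mixing in an estimate appears in Efroni et al. (2018) and Cheng et al. (2021). Exponential test functions are standard for quadratic backward equations (Kobylanski, 2000). Simulating an inner problem while rarely reading its input underlies composition theorems in query complexity (Gavinsky et al., 2019; Ben-David and Blais, 2020).

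## 4 Consistent Bounds

### 4.1 Regret of the Zero-Shot Policy

All proofs are in the Supplementary Material. Define
$$\psi(b)=b-1+e^{-b}.$$

**Lemma 4.1 (Zero-Shot Regret).** *Let $q$ have error at most $\Delta$. The regret of $\pi_q$ is at most $\psi(\Delta)$ if $q$ is lower-consistent, and at most $\psi(-\Delta)$ if $q$ is upper-consistent. Neither function of $\Delta$ can be improved.*

Both bounds are $\Delta^2/2+O(\Delta^3)$ for small $\Delta$. Every $Q^\pi$ is lower-consistent, so the lemma can be iterated.

**Corollary 4.2 (Soft Policy Iteration).** *From a policy of regret at most $\Delta$, the iteration $\pi\mapsto\pi_{Q^\pi}$ reaches regret $\varepsilon\le1/2$ within $2\lceil\Delta\rceil+\lceil\log_2\log_2(1/\varepsilon)\rceil$ steps, for every discount factor and all state and action spaces.*

### 4.2 Cost of Correcting a Composition

Each step of this iteration can be implemented by one more level of nested rollouts, which multiplies the cost by a power of $H$. Our first main result says that no algorithm does essentially better.

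**Theorem 4.3 (Consistent Bounds).** *Let $1\le\Delta\le\ln H$ and $1/H\le\varepsilon\le1/4$. Put $K=\Delta+\ln\ln(1/\varepsilon)$.*

*(a) There is a planner of cost at most $H^{c_2K}$ that has regret at most $\varepsilon$ on every task in $\mathcal M_H$ for which $\pi_q$ has regret at most $\Delta$. This includes every lower-consistent $q$ of error at most $\Delta$.*

*(b) Consider the two-action tasks in $\mathcal M_H$ that are the OR of two primitives, and whose estimate $q=\max(Q^{(1)},Q^{(2)})$ has error at most $\Delta$. Every planner with regret at most $\varepsilon$ on all of them has cost at least $H^{c_1K-c_2}$ on one of them.*

Part (a) holds for all $\Delta\ge1$. It applies to the entire entropy-regularized Transfer Library of Adamczyk et al. (2023), with $\Delta$ any upper bound on the width of their double-sided inequality. In the convex case this follows from Lemma 4.1. In the concave case,
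$$\widetilde V-V^{\pi_q}\le V_q-V^{\pi_q}=\mathbb E^{\pi_q}\sum_t\gamma^t(q-r-\gamma PV_q)(s_t,a_t),$$
and their width $\hat C$ is the maximum of this sum over policies. In both cases, Lemma 4.1 shows that constant error suffices for constant regret at polynomial cost, even when the double-sided inequality is much wider.

## 5 Arbitrary Bounds

An estimate from another source, such as a learned critic, need not be consistent. Its zero-shot policy can lose a constant at every step.

**Theorem 5.1 (Arbitrary Bounds).** *Let $1/H\le\Delta\le H$, and consider all tasks in $\mathcal M_H$ with estimates of error at most $\Delta$.*

*(a) There is a planner with regret at most $1/4$ on all of them and cost at most*
$$H^{\,c_2(1+\Delta)\ln H/\ln(2+1/\Delta)}.$$

*(b) If $\Delta\le1$, every planner with regret at most $1/4$ on all of them has, on some two-action task, cost at least*
$$H^{\,c_1\ln H/\ln(\Delta^{-1}\ln H)\,-\,c_2}.$$

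The hard tasks in both theorems last at most $H/2$ steps, and the proofs also apply without discounting. The contrast with the Sinclair–Jerrum bound is therefore caused by the stochastic transitions.

| Estimate | Error | Optimal cost for regret $1/4$ |
|---|---|---|
| Lower-consistent | $1\le\Delta\le\ln H$ | $H^{\Theta(\Delta)}$ |
| Lower- or upper-consistent | $\Delta=O(1)$ | $H^{O(1)}$ |
| Arbitrary | $1/H\le\Delta\le1/\ln H$ | $H^{\Theta(\log H/\log(1/\Delta))}$ |
| Arbitrary | $\Delta=1$ | between $H^{\Omega(\log H/\log\log H)}$ and $H^{O(\log H)}$ |

**Table 1: The price of an inexact bound.** Lower bounds are stated up to a fixed polynomial factor in $H$.

## 6 Discussion

Compositional bounds have a provable benefit that their accuracy alone does not explain. A consistent bound of constant error permits polynomial planning, whereas an arbitrary estimate of error $1/\ln H$ does not. The discount factor and the temperature play different roles. In the cost $H^{\Theta(\beta\Delta)}$, the first sets the base and the second scales the exponent.

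Regularization is essential. Without it, hide a reward $\Delta$ at one leaf of a binary tree of depth $H/2$. The estimate $q=0$ is lower-consistent with error $\Delta$, yet finding the leaf takes exponentially many calls.

Several gaps remain. The exponents in Theorem 5.1 differ by a factor of $\log\log H$ at constant error. We have no matching lower bound for $\Delta\gg\ln H$, or for upper-consistent estimates of large error. The results are worst-case and asymptotic, and we have not optimized the constants.

# Supplementary Material

## A Proofs of the Upper Bounds

A **controller** $\kappa$ returns, at each visit to a state and with fresh randomness, a distribution $\mu$ from which the action is drawn. Its value $V^\kappa$ is charged $\mathrm{KL}(\mu\|\pi_0)$ at each step, and $Q^\kappa=r+\gamma PV^\kappa$. Its regret and cost are defined as for planners. By convexity of KL, the induced policy $\mathbb E\mu$ has value at least $V^\kappa$. It therefore suffices to construct controllers.

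For every $\mu$ and $q$,
$$\mathbb E_\mu q-\mathrm{KL}(\mu\|\pi_0)=V_q-\mathrm{KL}(\mu\|\pi_q).$$
Taking $q=Q^\kappa$ gives $V^\kappa\le V_{Q^\kappa}$. Hence $Q^\kappa$ is lower-consistent, and its error is at most the regret of $\kappa$. Taking $q=\widetilde Q$ shows that $\rho=\widetilde V-V^\kappa$ satisfies
$$\rho(s)=\mathbb E\big[\mathrm{KL}(\mu\|\widetilde\pi(\cdot|s))+\gamma\,\mathbb E_{a\sim\mu}P\rho(s,a)\big].\tag{1}$$

### A.1 One Improvement Step

**Proof of Lemma 4.1.** Let $b=\Delta$ in the lower-consistent case and $b=-\Delta$ in the upper-consistent case. Put $d=\widetilde Q-q$ and $x=\widetilde V-V_q$. Then
$$\mathbb E_{\pi_q}e^{d}=e^{x},\qquad \ln(\pi_q/\widetilde\pi)=x-d.$$
Both $d$ and $x$ lie between $0$ and $b$. Since $d-\gamma Px=r+\gamma PV_q-q$, consistency implies that $\gamma Px$ lies between $0$ and $d$.

Let $h(y)=y-e^{-b}(e^y-1)$. This function is concave and vanishes at $0$. It increases as $y$ moves from $0$ to $b$, where it equals $\psi(b)$. Therefore
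$$\gamma P\,h(x)\le h(\gamma Px)\le h(d).$$
For every action distribution $\mu$, it follows that
$$\begin{aligned}\mathrm{KL}(\mu\|\widetilde\pi)+\gamma\,\mathbb E_\mu P\,h(x)&\le\mathrm{KL}(\mu\|\pi_q)+x-\mathbb E_\mu d+\mathbb E_\mu h(d)\\&=h(x)+\mathrm{KL}(\mu\|\pi_q)+(\mathbb E_{\pi_q}-\mathbb E_\mu)e^{d-b}.\end{aligned}\tag{2}$$
For $\mu=\pi_q$ the last two terms vanish. Then $h(x)$ is a supersolution of the monotone contraction (1), so $\rho\le h(x)\le\psi(b)$.

For sharpness, take one state at which both actions pay $\eta$, a small number with the sign of $b$. One action stays and has prior probability $p$. The other leads to an absorbing state with zero reward. Choose $p$ by
$$pe^{\gamma b}+1-p=e^{b-\eta},$$
so that $\widetilde V=b$ at the first state. For $\gamma$ close to $1$ we have $p\in(0,1)$. The estimate $q=r$ is consistent in the required direction, has error at most $|b|$, and has $\pi_q=\pi_0$. The value of $\pi_0$ is $\eta/(1-\gamma p)$. Letting $\gamma\to1$ and then $\eta\to0$, this tends to $1-e^{-b}$, so the regret tends to $\psi(b)$. ∎

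**Proof of Corollary 4.2.** We have
$$\psi(g)\le g-5/8\quad(g\ge1),\qquad\psi(g)\le g^2/2\quad(g\ge0).\tag{3}$$
Within $2\lceil\Delta\rceil$ steps the regret is at most $1/2$. After $i$ further steps it is at most $2^{-2^i}$. ∎

**Lemma A.1 (Rollout Step).** *On $\mathcal M_H$, let $\kappa$ be a controller with regret at most $g$ and cost $n$, and let $0<\eta\le1$. Using only $\kappa$ and the simulator, one can implement a controller with regret at most $\psi(g)+\eta$ and cost at most $H^{O(1)}n/\eta$.*

**Proof.** At state $s$, run $N$ independent rollouts for each action $a$. A rollout starts with $(s,a)$, then follows $\kappa$, and stops after each step with probability $1-\gamma$. Its return is the undiscounted sum of its rewards, minus the KL charges of $\kappa$. Each term has absolute value at most $2H$. The return thus has mean $Q^\kappa(s,a)$ and second moment at most $8H^4$.

Write the vector of averages as $q+\zeta$, where $q=Q^\kappa$, and return $\mu=\pi_{q+\zeta}(\cdot|s)$. Then $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|_\infty^2\le\sigma^2:=8H^5/N$.

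We bound the last two terms of (2), with $b=g$. Let $\mu_t=\pi_{q+t\zeta}(\cdot|s)$. First,
$$\mathrm{KL}(\mu_1\|\mu_0)=\int_0^1t\,\mathrm{Var}_{\mu_t}(\zeta)\,dt\le\|\zeta\|_\infty^2/2.$$
Second, put $\phi=e^{d-b}\in[0,1]$ and $u(t)=\mathbb E_{\mu_t}\phi$. The derivative $u'(0)=\mathrm{Cov}_{\mu_0}(\phi,\zeta)$ has mean zero, and
$$|u''(t)|=\big|\mathbb E_{\mu_t}[(\phi-u(t))(\zeta-\mathbb E_{\mu_t}\zeta)^2]\big|\le\|\zeta\|_\infty^2.$$
Together the two terms have expectation at most $\sigma^2$. Hence $h(x)+H\sigma^2$ is a supersolution of (1), and the regret is at most $\psi(g)+H\sigma^2$.

Take $N=\lceil8H^6/\eta\rceil$. There are at most $HN$ rollouts, each of expected cost $O(Hn)$. ∎

**Proof of Theorem 4.3(a).** Start from $\pi_q$, which has cost $1$, and apply Lemma A.1 repeatedly with $\eta=\varepsilon/2\le1/8$. By (3), a regret bound $g\ge1$ becomes $g-1/2$, and a bound $g\le1/2$ becomes $\max(g^2,\varepsilon)$. Thus $2\lceil\Delta\rceil+\lceil\log_2\log_2(1/\varepsilon)\rceil$ applications suffice. Each multiplies the cost by $H^{O(1)}$. ∎

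### A.2 Arbitrary Estimates

**Proof of Theorem 5.1(a).** Put $W=V_q$, so that $\|W-\widetilde V\|_\infty\le\Delta$. For $\alpha\in[0,1]$, let *task $\alpha$* have reward $r+\gamma\alpha PW$ and discount factor $\gamma(1-\alpha)$. Task $0$ is the original task.

Lemma A.1 applies to each of these tasks. Their effective horizons are at most $H$, and $r(s,a)+\gamma\alpha W(s')$ is an observable, unbiased estimate of the reward, of size $O(H^2)$.

The optimal Bellman operator of task $\alpha$ moves $\widetilde V$ by at most $\gamma\alpha\Delta$. Its fixed point therefore satisfies
$$\|\widetilde V_\alpha-\widetilde V\|_\infty\le\frac{\gamma\alpha\Delta}{1-\gamma+\gamma\alpha}\le\Delta.\tag{4}$$

Let $\nu=\max\{2,\lfloor1/(6\sqrt\Delta)\rfloor\}$ and $J=\lceil\log_\nu H\rceil$. We solve the tasks $\alpha=1,\nu^{-1},\dots,\nu^{-J},0$ in order. At each stage we start with regret at most $6\nu\Delta$ and reduce it to $\min(\Delta,1/144)$.

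*Start.* Task $1$ has discount zero, and its optimal action values are within $2\Delta$ of $q$. The regret of $\pi_q$ there is a single KL divergence, which is at most $4\Delta$.

*Reduction.* If $\Delta\le1/144$, then $6\nu\Delta\le\sqrt\Delta$. One application of Lemma A.1 with $\eta=\Delta/2$ gives regret at most $\Delta$. Otherwise $\nu=2$, and $O(1+\Delta)$ applications give regret at most $1/144$, as in the previous proof.

*Transfer.* Suppose $\kappa$ has regret at most $\Delta$ in task $\alpha$, and let $\alpha'$ be the next task. By (4), $u=V^\kappa_\alpha$ satisfies $\|u-W\|_\infty\le3\Delta$. The evaluation operator of $\kappa$ in task $\alpha'$ moves $u$ by an average of $\gamma(\alpha-\alpha')(u-W)$. Hence
$$\|V^\kappa_{\alpha'}-u\|_\infty\le\frac{3\gamma\alpha\Delta}{1-\gamma+\gamma\alpha'}\le3\nu\Delta.$$
The last inequality holds because either $\alpha=\nu\alpha'$, or $\alpha'=0$ and $\alpha\le1/H$. By (4) again, the regret of $\kappa$ in task $\alpha'$ is at most $3\Delta+3\nu\Delta\le6\nu\Delta$.

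There are $J+2=O(\ln H/\ln(2+1/\Delta))$ stages. Each uses $O(1+\Delta)$ applications of Lemma A.1, all with $\eta\ge1/(2H)$. ∎

## B Proofs of the Lower Bounds

Throughout, the actions are $\pm1$ and the prior is uniform. Put $m=\lfloor H^{1/8}\rfloor$ and $L=m^4\le\sqrt H$. Every construction enters an absorbing zero-reward state within $H/2$ steps, so all discount factors that occur are at least $1/2$.

### B.1 Blocks

A **block** is a piece of a task with a fixed duration. It is entered with a *type* $\theta\in\{0,1\}$, and its internal variables are discarded when it ends. Nothing done inside a block affects what follows it, so optimal values add, with discounting, over consecutive blocks. Write $v_\theta(X)$ for the optimal value of block $X$ alone, and $\operatorname{gap}(X)=v_1(X)-v_0(X)$.

We use four constructions. Rewards are zero unless specified.

- $\mathrm{Atom}(g)$ lasts two steps and pays $g\theta$ at the first, for either action.
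- $\mathrm{Repeat}_k(X)$ runs $k$ consecutive copies of $X$, all with type $\theta$.
- $\mathrm{Gate}_b(X)$ takes $b$ steps and then runs $X$ with type $\theta$. Unless all $b$ actions were $+1$, every atom in this copy of $X$ is forced to have type $0$.
- $\mathrm{Hide}(X)$ first runs an $L$-step *walk*. Each state of the walk carries a fresh uniform sign $\sigma$. Action $a$ produces an increment $\xi=\sigma a$ if $\theta=1$, and a fresh uniform sign $\xi$ if $\theta=0$. If the increments sum to $z$, then $X$ is run with type $\mathbf 1\{U\le\lambda(z)\}$, where $U$ is a fresh uniform variable on $[0,1]$ and
$$\lambda(z)=\tfrac12\big(1+\sin(z/\sqrt L)\big).$$

A state records the time and the current variables of all enclosing blocks. The time and the status of the gates are determined by the actions taken. We call the types, signs and partial sums *hidden*.

**Lemma B.1 (Values).** *All blocks satisfy $0\le v_0\le v_1$, and neither Hide nor Gate increases $v_1$. For every $c\in[0,1]$,*
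$$v_0(\mathrm{Hide}\,X)=\gamma^L\,\frac{v_0(X)+v_1(X)}2,\qquad\operatorname{gap}(\mathrm{Hide}\,X)\ge\frac{c}{10}\operatorname{gap}(X)-c^2.\tag{5}$$
*Moreover,*
$$v_0(\mathrm{Gate}_bX)\le2^{-b}e^{v_0(X)},\qquad v_1(\mathrm{Gate}_bX)\ge\gamma^bv_1(X)-b\ln2.\tag{6}$$

**Proof.** We argue by induction on the construction. At a walk state with $t$ steps left, the optimal value lies in $[\gamma^tv_0(X),\gamma^tv_1(X)]$. In type $0$, the walk's actions have no effect and $\mathbb E\lambda(z)=1/2$. This gives the first part of (5).

In type $1$, play $a=\sigma$ with probability $(1+c\tau)/2$, where $\tau=L^{-1/2}$. The total KL charge is at most $L(c\tau)^2=c^2$. The increments are independent with mean $c\tau$, so
$$\mathbb Ee^{i\tau z}=(\cos\tau+ic\tau\sin\tau)^L.$$
The modulus is at least $(1-1/(2L))^L\ge1/2$. The argument $L\arctan(c\tau\tan\tau)$ is at least $c$, by concavity of $\arctan$, and at most $c\tan(\tau)/\tau\le1.1c$. Therefore
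$$\mathbb E\lambda(z)\ge\tfrac12+\tfrac14\sin c\ge\tfrac12+\tfrac c5.$$
Since $\gamma^L\ge1/2$, the second part of (5) follows. The choice $c=0$ shows that the gap is nonnegative.

Each gate step maps a continuation value $u\ge0$ to $\ln((1+e^{\gamma u})/2)$. This map is increasing and at least halves $e^u-1$. This gives the first part of (6), and the ordering claims for gates. Always playing $+1$ gives the second part. The ordering is immediate for Atom and Repeat. ∎

Taking $c=g/20$ in (5), we obtain
$$\operatorname{gap}(X)\ge g,\ \ g\le1\quad\Longrightarrow\quad g^2/400\le\operatorname{gap}(\mathrm{Hide}\,X)\le\operatorname{gap}(X)/2.\tag{7}$$

### B.2 Each Walk Multiplies the Cost

Unfold all possible simulator calls into a tree, with one child for each action and each repetition of the call. All random variables can be drawn in advance on this tree. An *occurrence* of a walk is the $L$-step subtree below a node at which the walk begins. Each of its leaves carries an *exit bit*, namely the type passed to the inner block.

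**Lemma B.2 (Simulation).** *Suppose an algorithm adaptively reads exit bits of any number of occurrences of a walk. It can be simulated by an algorithm that instead reads types of occurrences, such that, for every fixed assignment of types:*

1. *the two algorithms have the same output distribution;*
2. *the expected number of types read is at most $2/m$ times the expected number of exit bits read.*

**Proof.** Repeated reads are answered from memory. When a new exit bit is requested, the simulation reveals the unrevealed edges on the path from the root of its occurrence to that leaf. Each edge receives two increments, $\xi^0$ and $\xi^1$. Consider an edge with action $a$ leaving node $s$.

- If it is the first revealed edge leaving $s$, draw $\sigma(s)$ uniformly and set $\xi^0=\xi^1=\sigma(s)a$.
- Otherwise set $\xi^1=\sigma(s)a$, and draw $\xi^0$ uniformly and independently.

Let $z^0,z^1$ be the two sums along the path. Draw a fresh $U$ and form the candidates $\mathbf 1\{U\le\lambda(z^\theta)\}$ for $\theta=0,1$. If they agree and this is one of the first $m$ reads in this occurrence, return their common value. Otherwise read the type $\theta$ of the occurrence, unless it is already known, and return candidate $\theta$.

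The answer is always the candidate of the true type. The increments $\xi^1$ have the law of a type-1 walk. Each new $\xi^0$ is uniform and independent of everything drawn before its edge was revealed, as in a type-0 walk. This proves the first claim.

The first read in an occurrence reveals only edges of the first kind. Each later read reveals at most one edge of the second kind, where its path leaves the revealed subtree. During the first $m$ reads we therefore have $|z^0-z^1|\le2m$. The function $\lambda$ is $1/(2\sqrt L)$-Lipschitz and $U$ is fresh. Conditionally on the past, the candidates thus disagree with probability at most $m/\sqrt L=1/m$.

Finally, the number of occurrences with more than $m$ reads is at most $1/m$ times the total number of reads. Adding the two contributions proves the second claim. ∎

A **decision on $X$** begins at a state carrying a fresh uniform bit $\theta$. Action $+1$ leads to $X$ with type $\theta$, and action $-1$ leads to $X$ with type $1-\theta$. By symmetry, its optimal value does not depend on $\theta$. Our tasks are sequences of decisions.

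To make state names uninformative, we give each state a tag in $\{1,\dots,N\}$, redrawn uniformly at every transition. We then name the tagged states by a uniformly random permutation. This changes no values. It suffices to bound the regret from below on average over the permutation and the initial bit and tag.

**Lemma B.3 (Regret at a Decision).** *Let $X$ be built from an atom by the operations above, with $K$ applications of Hide, and let $\operatorname{gap}(X)\ge g$ for some $g\in(0,1]$. Suppose that the rewards and estimates observed at a state depend only on the time and, inside an atom, on that atom's type. Suppose a planner has cost at most*
$$n=\frac g{20}\Big(\frac m2\Big)^K$$
*under every naming. If $N$ is large enough in terms of $n$ and $g$, its policy $\pi$ satisfies $\mathbb E\,\mathrm{KL}(\pi\|\widetilde\pi)\ge g^2/200$ at each decision on $X$. If $\operatorname{gap}(X)\ge100$ and $g=1$, the expectation exceeds $1/4$.*

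**Proof.** Until a tag repeats, the names seen by the planner are distinct, uniformly random, and independent of the hidden variables. For every $t$, a repetition has probability at most $n/t+t^2/N$. For suitable $t$ and large $N$, this is at most $g/40$. Up to that event, the planner can be simulated by an algorithm that generates tags and names itself and reads at most $n$ atom types in expectation.

Apart from forced zeros, atom types are exit bits of the innermost walks. The types of those walks are exit bits of the walks one level further out, and so on. Conditionally on the variables of the outer levels, the types at a given level are fixed, and the signs, coins and uniform variables of that level retain their original law.

We can therefore apply Lemma B.2 $K$ times, from the inside out. The result is an algorithm that reads the bit $\theta$ of the current decision with probability at most $n(2/m)^K=g/20$. Until it does so, its behavior is independent of $\theta$.

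Let $p_\theta$ be the planner's probability of choosing $+1$, averaged over the tag and the naming. We have shown that
$$|p_1-p_0|\le g/20+2\cdot g/40=g/10.$$
The two optimal probabilities of choosing $+1$ differ by
$$\tanh(\gamma\operatorname{gap}(X)/2)\ge\tanh(g/4)\ge g/5.$$
On average over $\theta$, the planner's probability is thus at least $g/20$ away from the optimal one. Convexity and Pinsker's inequality give an expected divergence of at least $2(g/20)^2=g^2/200$.

If $\operatorname{gap}(X)\ge100$, the optimal probabilities differ by at least $0.99$. The same argument gives $0.89^2/2>1/4$. ∎

By (1), the regret is at least the discounted sum of these divergences over the decisions. We also use $m/2\ge H^{1/9}$, which holds for large $H$.

### B.3 Arbitrary Estimates

**Proof of Theorem 5.1(b).** Let
$$K=\Big\lfloor\frac{\ln H}{48\ln(\Delta^{-1}\ln H)}\Big\rfloor.$$
If $K=0$, the claim holds for suitable constants because every cost is at least $1$. Otherwise put $g=\Delta/(3K)$, and define
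$$X_0=\mathrm{Atom}(g),\qquad X_{j+1}=\mathrm{Repeat}_{k_j}(\mathrm{Hide}\,X_j),$$
where $k_j$ is the least integer for which the gap is at least $g$.

By (7) and induction, $\operatorname{gap}(X_j)\in[g,2g]$ and $k_j\le\lceil800/g\rceil$. Indeed, each discounted copy contributes between $g^2/800$ and $g$ to the gap.

The task consists of $\lceil400/g^2\rceil$ consecutive decisions on $X_K$. If $\ell_j$ is the duration of $X_j$, then $\ell_{j+1}+L\le(802/g)(\ell_j+L)$. For large $H$ we have $802/g\le(\Delta^{-1}\ln H)^4$. Since $K+2\le3K$, the total duration is at most
$$2L(802/g)^{K+2}\le2\sqrt H\,(\Delta^{-1}\ln H)^{12K}\le2H^{3/4}\le H/2.$$

It remains to supply the estimate. Let $\operatorname{osc}(X)$ be the largest difference between two optimal action values of $X$ at the same time, over all actions and hidden variables, including the type. Then:

- $\operatorname{osc}(X_0)=g$.
- Hide does not increase osc, because the action values during the walk range over an interval of length at most $\operatorname{gap}(X)\le\operatorname{osc}(X)$.
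- Repeat adds at most the gap of the repeated block, which is at most $2g$, because later copies depend only on the common type.

Thus $\operatorname{osc}(X_K)\le(2K+1)g\le\Delta$. At a decision state, the action values vary by at most $\operatorname{gap}(X_K)$, and later decisions add a constant. Hence some estimate $q$ that depends only on the time has error at most $\Delta$.

By Lemma B.3, a planner of cost at most $(g/20)(m/2)^K$ has average regret at least
$$\frac12\cdot\frac{400}{g^2}\cdot\frac{g^2}{200}=1.$$
Since $g/20\ge H^{-2}$, regret $1/4$ requires cost at least $H^{K/9-2}$. ∎

### B.4 Compositional Estimates

In the previous construction the type-0 values grow rapidly, and the estimate absorbs them. We now use gates to keep all values small, so that the zero function is an accurate lower-consistent estimate.

**Proof of Theorem 4.3(b).**

*Step 1: dependence on $\Delta$.* Put $K_1=\lfloor\Delta/1000\rfloor$. If $K_1=0$, let $Y=\mathrm{Atom}(1)$. Otherwise start from $X_0=\mathrm{Atom}(200)$ and maintain
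$$v_0(X_j)\le1,\qquad200\le v_1(X_j)\le400.\tag{8}$$

Let $X'=\mathrm{Hide}\,X_j$. By (5) with $c=1$, we have $v_0(X')\le201$ and $\operatorname{gap}(X')\ge18.9$.

Let $b$ be the least integer with $2^{-b}e^{v_0(X')}\le1/40$. Then $b\ln2\le v_0(X')+\ln80$, so $b\le300$. For large $H$, this gives $\gamma^bv_1(X')\ge v_1(X')-1$. By (6), the block $X''=\mathrm{Gate}_bX'$ satisfies
$$v_0(X'')\le1/40,\qquad400\ge v_1(X'')\ge18.9-1-\ln80>10.$$

Let $X_{j+1}=\mathrm{Repeat}_k(X'')$, with $k$ least such that $v_1\ge200$. Each copy contributes at least $5$, so $k\le40$ and $v_0(X_{j+1})\le1$. If $k=1$, then $v_1(X_{j+1})\le400$. If $k>1$, each copy contributes less than $200$, so the same bound holds. This restores (8).

Set $Y=X_{K_1}$. Hide and Gate do not increase the largest optimal action value inside a block, and each Repeat increases it by at most $400$. All optimal action values of $Y$ therefore lie in $[0,200+400K_1]\subseteq[0,\Delta]$. They also lie in $[0,\Delta]$ when $K_1=0$.

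*Step 2: dependence on $\varepsilon$.* Put $g_i=400^{1-2^i}$. Since $\operatorname{gap}(Y)\ge1=g_0$, inequality (7) shows that $i$ further applications of Hide leave a gap of at least $g_i$.

If $\varepsilon<1/200$, let $K_2$ be the largest $i$ with $g_i^2>200\varepsilon$. Otherwise let $K_2=0$. In the latter case we may assume $K_1\ge1$, since the claim is otherwise trivial, and then $\operatorname{gap}(Y)\ge199$. In both cases,
$$K_2\ge\log_2\ln(1/\varepsilon)-O(1),\qquad g_{K_2}\ge H^{-1/2}.$$

The task is a single decision on $\mathrm{Hide}^{K_2}(Y)$. Its optimal action values lie in $[0,\Delta]$. Its duration is at most $41^{K_1}(L+302)+K_2L+1$. This is at most $H/2$, because $K_1\le(\ln H)/1000$ and $K_2=O(\ln\ln H)$.

*Step 3: realization as an OR composition.* Keep the dynamics, and define two primitive rewards that vanish outside the atoms. In $\mathrm{Atom}(g)$, where $g$ is $1$ or $200$, the pair $(r^{(1)},r^{(2)})$ is as follows for either action.

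| Type | First step | Second step |
|---|---|---|
| $0$ | $(g,\ g)$ | $(0,\ 0)$ |
| $1$ | $(g,\ 0)$ | $(0,\ g/\gamma)$ |

Each primitive earns a discounted total of $g$ in every atom, and atoms occur at the same times on all trajectories. The prior is therefore optimal for both primitives. Outside the atoms, $Q^{(1)}=Q^{(2)}$ is a function of time alone. Inside an atom, both depend only on the time and that atom's type. The hypothesis of Lemma B.3 on observations thus holds.

The composite reward $\max(r^{(1)},r^{(2)})$ earns $g+g\theta$ in each atom. This is the reward of Steps 1 and 2, plus an amount that no action can affect. The optimal policy is unchanged, and $\widetilde Q-\max(Q^{(1)},Q^{(2)})$ equals the optimal action value from Step 2. The compositional estimate therefore has error at most $\Delta$. All rewards are at most $400$, so the task belongs to $\mathcal M_H$.

By Lemma B.3, a planner with regret at most $\varepsilon$ under every naming has, under some naming, cost greater than
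$$\frac{g_{K_2}}{20}\Big(\frac m2\Big)^{K_1+K_2}\ge H^{(K_1+K_2)/9-1}\ge H^{c_1(\Delta+\ln\ln(1/\varepsilon))-c_2}.\qquad∎$$
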